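# How Much Effort Can a Robust Bayesian Truth Serum Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bayesian Truth Serum (RBTS) elicits binary signals on a fixed budget without knowing the common prior. It scores each agent against two peers, however many are available. We ask whether the remaining peers could be used to strengthen the incentive to acquire a signal.

Consider any mechanism that takes the same reports as RBTS, makes nonnegative payments totalling at most $B$, and is truthful for all admissible priors. We prove that at every prior, and for every number of agents, its total incentive for effort is at most $4B\Delta$, where $\Delta$ is the gap between the two signal posteriors. RBTS meets this bound with three agents, up to a factor that depends only on the prior probability of a high signal.

Larger populations become useful when agents predict the signals of $r$ peers jointly. For priors of fixed mean and shape with small standard deviation $\sigma$ and more than $k=\lceil r/2\rceil$ types, the optimal incentive with $n$ agents is
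$$\Theta\big(B\min\{\sqrt n\,\sigma^2,\ \sigma^{2k/(2k-1)}\}\big).$$
Predicting two peers therefore gives the same rate as predicting one, while predicting three gives a better rate.

## Introduction

Peer prediction pays agents for information that cannot be verified by comparing their reports with each other. The original method (Miller, Resnick, and Zeckhauser 2005) requires the center to know the agents' common prior. The Bayesian Truth Serum (BTS) of Prelec (2004) avoids this by also asking for a prediction of the others' reports, but it needs a large population and unbounded scores. For binary signals, the RBTS of Witkowski and Parkes (2012) needs neither. It is strictly truthful with three or more agents, never charges anyone, and can be scaled to fit any budget.

With the budget fixed, the size of the incentive matters, since an agent will inspect an image or test a product only if doing so raises her expected payment by more than it costs. Here RBTS looks wasteful. In a population of a million, it still compares each agent with just two others. A center that knew the prior could compare her with the majority, which is far more effective when signals are weak. Can a truth serum designed for large populations do the same?

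We show that it cannot, and we determine how much longer predictions help. All results concern binary, conditionally independent signals, nonnegative payments and an *ex post* budget, which we normalize to one.

1. **A ceiling.** With the reports of BTS and RBTS, no mechanism that is truthful for all admissible priors provides a total incentive above $4\Delta$ (Theorem 5). This holds at each prior, even if the mechanism was tuned to that prior. As signals become weak, the best constant over all population sizes tends to $1$. If both signals are equally likely, three agents already approach $1/2$, so in this limit an unlimited crowd only doubles the incentive (Proposition 7).

2. **A hierarchy.** If each agent predicts the number of high signals among $r$ peers, we find the optimal weak-signal incentive for every $r$ and $n$, up to constants depending on $r$ and on the mean and shape of the prior (Theorem 11). For $r\ge3$ it is attained by a new mechanism, in which the single peer of RBTS is replaced by a panel whose size is computed from the reports.

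The table shows the rates for priors with more than $\lceil r/2\rceil$ types.

| Peers predicted | Best incentive | Order of population that attains it |
|---|---|---|
| 1 or 2 | $\sigma^2$ | $1$ |
| 3 or 4 | $\sigma^{4/3}$ | $\sigma^{-4/3}$ |
| 5 or 6 | $\sigma^{6/5}$ | $\sigma^{-8/5}$ |
| prior known to the center | $\sigma$ | $\sigma^{-2}$ |

The cause is that predictions reveal only a few moments of the prior. Other priors share these moments but contain rare, extreme states of the world. Remaining truthful for those priors within the budget limits how steep the payments can be in the ordinary states.

## Related Work

Truth serums have been extended to more signals (Radanovic and Faltings 2013; 2014) and to guarantees that compare truth-telling with other equilibria (Kong and Schoenebeck 2018; Schoenebeck and Yu 2020). These papers establish that incentives point in the right direction. Our question is how large they can be.

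The size of incentives has been studied when the center has information about beliefs. Jurca and Faltings (2006) minimize expected payments for a known prior, also with several reference reports. Witkowski et al. (2013) study effort under output agreement, and Frongillo and Witkowski (2017) optimize effort incentives among mechanisms that collect only signals. Aznag et al. (2026) study the number of samples that peer prediction needs, but their samples are additional tasks rather than additional agents.

The closest result is that of Li et al. (2022), whose objective we adopt. They study bounded scoring rules when the outcome is observed. Where a rule tuned to the prior provides incentive $c$, the quadratic rule guarantees $c^2$, and no prior-independent rule has a better worst-case order (see also Chen and Yu 2021). In their model the tuned rule is still proper under every prior, so requiring truthfulness everywhere costs nothing at the prior of interest. In ours, that requirement causes the entire loss. The loss persists although the reports reveal the prior mean, which is all that their tuned rule needs.

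We use shadowing from Witkowski and Parkes (2012). Eliciting a signal through a bet on the others' answers also appears in Baillon (2017). The facts about moments are classical (Karlin and Studden 1966), and pairs of distributions with matching moments are a standard tool for statistical lower bounds (e.g., Cai and Low 2011).

## The Setting

There are $n\ge3$ risk-neutral agents. Nature draws a type, which we identify with the probability $\theta$ of a high signal. Given $\theta$, the signals $S_i\in\{0,1\}=\{l,h\}$ are independent, each equal to $h$ with probability $\theta$.

**Definition 1.** *A prior is* admissible *if $\theta$ takes finitely many values, at least two, all in $(0,1)$.*

This is the class of Witkowski and Parkes. We write
$$\mu=E[\theta],\qquad X=\theta-\mu,\qquad v=E[X^2],\qquad w=\min(\mu,1-\mu).$$
Let $p_h$ and $p_l$ be an agent's probability that a given peer has a high signal, after her own high or low signal. By Bayes' rule,
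$$\Delta:=p_h-p_l=\frac{v}{\mu(1-\mu)},\qquad p_l=(1-\Delta)\mu,\qquad 1-p_h=(1-\Delta)(1-\mu).$$

In a mechanism of *order* $r$, where $1\le r\le n-1$, all agents simultaneously submit two reports:

- **Information report:** a signal $x_i\in\{0,1\}$.
- **Prediction report:** a distribution $y_i$ for the number of high signals among $r$ given peers.

For $r=1$ we identify $y_i$ with a number in $[0,1]$, and these are the reports of BTS and RBTS.

The truthful predictions after $h$ and after $l$ give the count $s$ the probabilities
$$\binom rs \frac{E[\theta^{s+1}(1-\theta)^{r-s}]}{\mu}\qquad\text{and}\qquad\binom rs \frac{E[\theta^{s}(1-\theta)^{r+1-s}]}{1-\mu}.$$
They depend only on the first $r+1$ moments of $\theta$. Together they also determine these moments, because they determine $\mu=p_l/(1-\Delta)$. We call two admissible priors *$r$-equivalent* if their first $r+1$ moments agree.

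**Definition 2.** *A* mechanism *specifies payments $u_i\ge0$ with $\sum_i u_i\le1$ for every profile of reports. It is a* truth serum *if truthful reporting is a strict Bayes-Nash equilibrium for every admissible prior.*

A budget of $B$ multiplies all incentives by $B$. Payments may be asymmetric and may depend on the reports in any way. Randomized payments are covered by taking expectations. Our upper bounds use only weak equilibrium.

**Definition 3.** *Suppose the other agents are truthful. Agent $i$'s* incentive for effort *$G_i$ is her expected payment from observing her signal and reporting truthfully, minus the supremum of her expected payment over reports made without observing it. The total incentive is $G=\sum_iG_i$.*

The definition also applies to a single component of a payment. The incentive of a sum of components is at least the sum of their incentives, and a component for which truth-telling is optimal has nonnegative incentive.

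Suppose a component depends on agent $i$'s own reports only through $x_i$. Let $g(\theta)$ be her expected gain, given $\theta$, from reporting $1$ instead of $0$. Comparing truth-telling with the two constant reports shows that the incentive of this component equals its *margin*,
$$\min\big\{E[\theta g(\theta)],\ -E[(1-\theta)g(\theta)]\big\}.\tag{1}$$
The truthful information report is optimal for the component exactly when the margin is nonnegative.

Finally, we will use the polynomials
$$P(t)=t(t-p_h),\qquad Q(t)=(1-t)(t-p_l).$$
They form a basis of the polynomials of degree at most two with expectation zero, and $P(t)+Q(t)=(1-\Delta)(t-\mu)$. If $\phi$ is nondecreasing on $(0,1)$, then
$$E[\phi P]=E\big[\theta(\theta-p_h)(\phi(\theta)-\phi(p_h))\big]\ge0,$$
and likewise $E[\phi Q]\ge0$. Hence
$$\min(\alpha,\beta)(1-\Delta)E[\phi X]\ \le\ E[\phi\cdot(\alpha P+\beta Q)]\ \le\ \max(\alpha,\beta)(1-\Delta)E[\phi X].\tag{2}$$

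## The Robust Bayesian Truth Serum

RBTS assigns agent $i$ a reference $j=i+1$ and a peer $j'=i+2$, modulo $n$. With $R_q(y,x)=1-(x-y)^2$ and $\delta=\frac12\min(y_j,1-y_j)$, her score is
$$R_q\big(y_j+(2x_i-1)\delta,\ x_{j'}\big)+R_q(y_i,x_{j'}).$$

### Properties

**Theorem 1** (Witkowski and Parkes 2012). *RBTS scores lie in $[0,2]$. For every $n\ge3$ and every admissible prior, truthful reporting is a strict Bayes-Nash equilibrium.*

Dividing the scores by $2n$ thus gives a truth serum of order one.

**Proposition 2.** *For every $n\ge3$ and every admissible prior, this truth serum has $G\ge\frac34wv=\frac34w\mu(1-\mu)\Delta$.*

*Proof.* Reporting $1$ instead of $0$ raises the first term of the score by $4\delta(x_{j'}-y_j)$. So for this term
$$g=2\min(p_h,1-p_h)\,P+2\min(p_l,1-p_l)\,Q.$$
Both coefficients are at least $2w(1-\Delta)$. Since $E[g]=0$, the margin is $E[\theta g]$, which by (2) is at least $2w(1-\Delta)^2v$.

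The incentive of the second term is the variance of the agent's posterior, $\mu(1-\mu)\Delta^2=\Delta v$. Because $2w\le1$, the two incentives sum to at least $2wv((1-\Delta)^2+\Delta)\ge\frac32wv$. Now sum over the agents and divide by $2n$. □

**Example 1.** Let $\theta$ be $0.49$ or $0.51$ with equal probability, so that $\Delta=0.0004$. RBTS has $G\approx0.00005$ for every $n$. A center that knows the prior can instead pay $1/n$ for agreeing with the majority of the others. As $n$ grows, an informed agent wins with probability approaching $0.51$ and an uninformed agent with probability $0.5$, so $G\to0.01$.

Now let $\theta$ be $0.495$ with probability $0.8$ and $0.52$ with probability $0.2$. The truthful reports are exactly as before. But an agent with a high signal now expects a large population to have a low majority with probability about $0.79$, so the majority rule induces her to lie.

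## A Ceiling for Every Population

We now show that no repair of the majority rule, and no other mechanism, can retain its advantage.

### The Upper Bound

The first lemma reduces any mechanism to a single function.

**Lemma 3.** *For every mechanism and every admissible prior $\pi$ there is a polynomial $f$ such that:*

1. *$tf(t)\le1$ and $(1-t)f(t)\ge-1$ on $[0,1]$.*
2. *$G\le E_\pi[Xf(\theta)]$.*
3. *If the mechanism is a truth serum of order $r$, then $E_\nu[\theta f(\theta)]\ge0\ge E_\nu[(1-\theta)f(\theta)]$ for every $\nu$ that is $r$-equivalent to $\pi$.*

*Proof.* Call the two truthful pairs $(x_i,y_i)$ under $\pi$ the high report and the low report. Suppose each agent other than $i$ independently makes the high report with probability $t$ and the low report otherwise. Let $a_i(t)$ and $b_i(t)$ be agent $i$'s expected payments from the high and the low report. Put $a=\sum_ia_i$, $b=\sum_ib_i$ and $f=a-b$.

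If all $n$ agents report in this way, then $ta(t)$ is the expected total paid to high reporters, and $(1-t)b(t)$ is the expected total paid to low reporters. Both lie in $[0,1]$, and $a,b\ge0$. This gives part 1.

An informed, truthful agent earns $E[\theta a_i+(1-\theta)b_i]$. An uninformed agent can earn $E[\mu a_i+(1-\mu)b_i]$ by making the high report with probability $\mu$. Subtracting and summing over $i$ gives part 2.

Under $\nu$ the two truthful reports are the same as under $\pi$. Neither signal may prefer the other's report, so $E_\nu[\theta(a_i-b_i)]\ge0\ge E_\nu[(1-\theta)(a_i-b_i)]$. Summing gives part 3. □

The second lemma is a standard form of moment duality.

**Lemma 4.** *Let $g$ be continuous on $[0,1]$, with $E_\nu[g]\ge0$ for every $\nu$ that is $1$-equivalent to $\pi$. Then $g\ge\alpha P+\beta Q$ on $[0,1]$ for some real $\alpha,\beta$.*

*Proof.* Let $\Phi(m_1,m_2)$ be the infimum of $E[g]$ over finitely supported distributions on $(0,1)$ with first two moments $m_1,m_2$. This function is convex and finite on its domain, whose interior is $\{m_1^2<m_2<m_1\}$. The moments of $\pi$ lie in this interior, so $\Phi$ has a subgradient $(c_1,c_2)$ there. By assumption, $\Phi$ is also nonnegative there. For $t\in(0,1)$ it follows that
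$$g(t)\ge\Phi(t,t^2)\ge c_1(t-\mu)+c_2(t^2-\mu^2-v).$$
The right side has expectation zero, so it is a combination of $P$ and $Q$. Continuity extends the inequality to $[0,1]$. □

**Theorem 5.** *For every $n$, every truth serum of order one, and every admissible prior,*
$$G\le4\Delta.$$
*If all types lie within distance $\omega<w$ of $\mu$, then also*
$$G\le\frac{\Delta}{1-\Delta}\cdot\frac{w+\omega}{w-\omega}.$$

*Proof.* Take $f$ from Lemma 3. Applying Lemma 4 to $tf(t)$ and to $-(1-t)f(t)$ gives $q=\alpha P+\beta Q$ and $\tilde q=\tilde\alpha P+\tilde\beta Q$ with
$$q(t)\le tf(t),\qquad(1-t)f(t)\le\tilde q(t)\qquad\text{on }[0,1].\tag{3}$$

We first bound the four coefficients. Since $f(1)\le1$ and $f(0)\ge-1$, evaluating (3) at the endpoints gives
$$\alpha\le\frac1{1-p_h},\qquad\tilde\beta\le\frac1{p_l}.$$
Moreover, (3) implies $(1-t)q(t)\le t\tilde q(t)$. At $t=p_h$ we have $P=0<Q$, and at $t=p_l$ we have $Q=0>P$. These two points give
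$$\beta\le\frac{p_h}{1-p_h}\tilde\beta,\qquad\tilde\alpha\le\frac{1-p_l}{p_l}\alpha.$$
With $K=1/(p_l(1-p_h))$, we conclude that $\alpha,\beta\le p_hK$ and $\tilde\alpha,\tilde\beta\le(1-p_l)K$. Since $K(1-\Delta)=\Delta/((1-\Delta)v)$, inequality (2) yields, for every nondecreasing $\phi$,
$$E[\phi q]\le\frac{\Delta}{1-\Delta}\,\frac{p_hE[\phi X]}{v},\qquad E[\phi\tilde q]\le\frac{\Delta}{1-\Delta}\,\frac{(1-p_l)E[\phi X]}{v}.\tag{4}$$

Let $X_+=\max(X,0)$ and $X_-=\min(X,0)$. By (3),
$$Xf\le\frac{X_+}{1-\theta}\,\tilde q+\frac{X_-}{\theta}\,q.$$
Both multipliers are nondecreasing in $\theta$, so Lemma 3 and (4) give
$$G\le\frac{\Delta}{(1-\Delta)v}\,E\Big[\frac{1-p_l}{1-\theta}X_+^2+\frac{p_h}{\theta}X_-^2\Big].$$
If all types are within $\omega$ of $\mu$, then so are $p_l$ and $p_h$. Both fractions inside the expectation are then at most $(w+\omega)/(w-\omega)$, which proves the second claim.

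For the first claim we use the budget once more. If $\theta>\mu$, then $f\le1/\mu$, and so
$$(1-\mu)f=Xf+(1-\theta)f\le X/\mu+\tilde q.$$
If $\theta<\mu$, then $f\ge-1/(1-\mu)$, and so
$$\mu f=-Xf+\theta f\ge X/(1-\mu)+q.$$
In either case,
$$Xf\le\frac{X^2}{\mu(1-\mu)}+\frac{X_+\tilde q}{1-\mu}+\frac{X_-q}{\mu}.$$
Take expectations and apply (4), using $(1-p_l)/(1-\mu)=1+v/(1-\mu)^2$ and $p_h/\mu=1+v/\mu^2$:
$$G\le\Delta+\frac{\Delta}{1-\Delta}\Big(1+E\Big[\frac{X_+^2}{(1-\mu)^2}+\frac{X_-^2}{\mu^2}\Big]\Big)\le\Delta+\frac{2\Delta}{1-\Delta}.$$
For $\Delta\le1/4$ this is less than $4\Delta$. For $\Delta>1/4$, the budget alone gives $G\le1<4\Delta$. □

By Proposition 2, RBTS with three agents is therefore within a factor $16/(3w\mu(1-\mu))$ of every order-one truth serum with any number of agents, at every admissible prior.

**Example 2.** For the first prior of Example 1, taking $\omega=0.01$ gives $G<0.00042$. With a large population, the majority rule provides more than twenty times the incentive of any order-one truth serum.

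### Attaining the Ceiling

A *bet* for agent $i$ is a function $D_i\in[-1,1]$ of the other agents' reports. It pays $\max(D_i,0)$ if $x_i=1$ and $\max(-D_i,0)$ if $x_i=0$. Its margin is given by (1) with $g(\theta)=E[D_i\mid\theta]$. We always give all agents the same bet, with indices shifted cyclically.

**Lemma 6.** *Let $n\ge\max(3,r+1)$ and $\eta\in(0,1)$. If a bet on reports of order $r$ has nonnegative margin at every admissible prior, then some truth serum of order $r$ has $G$ at least $1-\eta$ times that margin, at every admissible prior.*

*Proof.* Run RBTS on the information reports and the one-peer predictions implied by the $y_i$. Add a strictly proper score with values in $[0,1]$ for $y_i$, evaluated on the number of high reports among the next $r$ agents. The sum lies in $[0,3]$, and by Theorem 1 truth-telling uniquely maximizes its expectation. Pay $\eta/(3n)$ times this sum, plus $(1-\eta)/n$ times the payment of the bet. Truth-telling is optimal for both components and uniquely optimal for the first. The second supplies the stated incentive. □

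To describe weak signals, fix $\mu\in(0,1)$ and a *shape* $Z$, that is, a random variable with finitely many values, mean zero and variance one. Let $\pi_\sigma$ be the law of $\theta=\mu+\sigma Z$, which is admissible for small $\sigma>0$. Theorem 5 gives $G\le(1+O(\sigma))\Delta$ at $\pi_\sigma$, uniformly in $n$. The constant $1$ cannot be improved.

**Proposition 7.** *Fix $\mu$, $Z$ and $\epsilon\in(0,1)$. There are truth serums of order one such that, at $\pi_\sigma$ for all sufficiently small $\sigma$:*

1. *$G\ge(w-\epsilon)\Delta$, with three agents.*
2. *$G\ge(1-\epsilon)\Delta$, with a number of agents depending only on $\mu$ and $\epsilon$.*

*Proof.* For part 1, use the bet $(x_{j'}-y_j)/\max(y_j,1-y_j)$. Its function $g$ is a positive combination of $P$ and $Q$, so by (2) its margin is always nonnegative. At $\pi_\sigma$ both coefficients tend to $1/(1-w)$, so the margin is $(1+o(1))v/(1-w)=(w+o(1))\Delta$. Apply Lemma 6 with small $\eta$.

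For part 2, let $\lambda=(1-\epsilon/2)/(\mu(1-\mu))$, and let $\chi(z)$ be $\lambda z$ clipped to $[-1,1]$. The set
$$Y=\{y\in[0,1]:\lambda y(1-y)\le1-\epsilon/4\}$$
is a neighborhood of $\mu$. Put $\kappa=\min(\lambda,1/\lambda,\epsilon/4)$. We claim that for $y\in Y$, $t\in[0,1]$ and $z=t-y$,
$$t\chi(z)-\lambda yz\ge\kappa z^2,\qquad\lambda(1-y)z-(1-t)\chi(z)\ge\kappa z^2.\tag{5}$$
There are three cases for the left side of the first inequality.

- If $|z|\le1/\lambda$, it equals $\lambda z^2$.
- If $z<-1/\lambda$, it is at least $y-t=|z|$.
- If $z>1/\lambda$, it is affine in $z$, with value $1/\lambda$ at $z=1/\lambda$ and at least $\epsilon/4$ at $z=1-y$.

Since $|z|\le1$, the first inequality follows. Replacing $(t,y)$ by $(1-t,1-y)$ gives the second.

Fix $0<\eta\le\kappa$. The function $(\chi(z)-\lambda z)/z^3$ vanishes near zero and is continuous on $[-1,1]$. By the Weierstrass theorem there is therefore a polynomial $F$ with $|F(z)-\chi(z)|\le\eta|z|^3$ on $[-1,1]$. By (5),
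$$tF(t-y)\ge\lambda y(t-y),\qquad(1-t)F(t-y)\le\lambda(1-y)(t-y).\tag{6}$$

If $y_j\notin Y$, set $D_i=0$. Otherwise, let $s$ be the number of high reports among the $N=n-2$ agents other than $i$ and $j$. Expand $F(t-y_j)$ in powers of $t$, and replace each $t^a$ by its unbiased estimator $\binom sa/\binom Na$. The result differs from $F(s/N-y_j)$ by $O(1/N)$, uniformly in $s$ and $y_j$. For large $N$ its absolute value is thus at most $1+2\eta$. Divide by $1+2\eta$ to obtain $D_i$.

Under any admissible prior, a truthful reference has $y_j=E[\theta\mid S_j]$. Taking expectations in (6) conditional on $S_j$ shows that the margin is nonnegative. At $\pi_\sigma$ with small $\sigma$, both $p_h$ and $p_l$ lie in $Y$, and
$$(1+2\eta)g(\theta)=\theta F(\theta-p_h)+(1-\theta)F(\theta-p_l)=\lambda(1-\Delta)X+O(\sigma^3).$$
The margin is therefore $(1-\epsilon/2+o(1))\Delta/(1+2\eta)$. Choose $\eta$ small and apply Lemma 6. □

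## Predicting Several Peers

We now let $r$ be arbitrary and put $k=\lceil r/2\rceil$. Fix $\mu$ and a shape $Z$ with $m$ values. Throughout this section, $c$ and $C$ denote positive constants that depend only on $\mu$, $Z$ and $r$, and may change from line to line. "Small $\sigma$" means below such a constant. We write $I=[\mu-w/2,\ \mu+w/2]$.

### The Panel Mechanism

Let $r\ge3$ and $n\ge r+1$. The mechanism lets each agent bet on whether high signals are more frequent in a panel than expected a priori. A larger panel separates the beliefs of high and low agents more sharply, but the reports then say less about what those beliefs are. The center balances the two effects as follows.

1. Give agent $i$ two references, $i+1$ and $i+2$. Set $D_i=0$ unless their reports are, in either order, the truthful high and low reports of some admissible prior. If they are, let $\mathcal C$ be the set of all such priors. This is an $r$-equivalence class, and we let $\hat\mu$ be its common mean.

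2. For each $N\in\{1,\dots,n-3\}$, let $\varphi_N(t)=\Pr(\mathrm{Bin}(N,t)>N\hat\mu)$ and
$$H_N=\inf_{\nu\in\mathcal C}\frac{E_\nu[\theta^2(1-\theta)\varphi_N(\theta)]}{E_\nu[\theta^2(1-\theta)]},\qquad L_N=\sup_{\nu\in\mathcal C}\frac{E_\nu[\theta(1-\theta)^2\varphi_N(\theta)]}{E_\nu[\theta(1-\theta)^2]}.\tag{7}$$

3. Choose $N$ to maximize $H_N-L_N$. If the maximum is not positive, set $D_i=0$. Otherwise, let $s$ be the number of high reports among agents $i+3,\dots,i+N+2$, and set
$$D_i=\mathbf 1\{s>N\hat\mu\}-\tfrac12(H_N+L_N).$$

The two ratios in (7) are the probabilities that a high and a low agent assign to the event $s>N\hat\mu$, given that the references disagree.

When the others are truthful, the true prior belongs to $\mathcal C$. If the maximum in step 3 is positive, then
$$g(\theta)=2\theta(1-\theta)\big(\varphi_N(\theta)-\tfrac12(H_N+L_N)\big),$$
and the margin is at least
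$$(H_N-L_N)\min\big\{E[\theta^2(1-\theta)],\ E[\theta(1-\theta)^2]\big\}.\tag{8}$$
Otherwise the margin is zero. Lemma 6 with $\eta=1/2$ therefore turns this bet into a truth serum, which we call the *panel mechanism*. Its definition depends only on $n$ and $r$.

### Optimality

We begin with a smoothness bound.

**Lemma 8.** *Let $\varphi(t)=E[\Psi(S_1,\dots,S_N)]$, where $\Psi$ takes values in $[0,1]$ and the $S_i$ are independent Bernoulli variables with parameter $t\in(0,1)$. Then for every $a\ge0$,*
$$|\varphi^{(a)}(t)|\le\sqrt{a!}\,\Big(\frac{N}{t(1-t)}\Big)^{a/2}.$$

*Proof.* Put $\xi_i=(S_i-t)/(t(1-t))$. Changing the parameter from $t$ to $t+z$ multiplies the probability of each outcome by $\prod_i(1+z\xi_i)$. Hence
$$\varphi^{(a)}(t)=a!\,E\Big[\Psi\sum_{|J|=a}\prod_{i\in J}\xi_i\Big].$$
The $\binom Na$ products are orthogonal, and each has second moment $(t(1-t))^{-a}$. The Cauchy-Schwarz inequality gives the claim. □

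**Lemma 9.** *Let $r\ge3$ and $n\ge r+1$. At $\pi_\sigma$ with small $\sigma$, the panel mechanism has*
$$G\ge c\min\{\sqrt n\,\sigma^2,\ \sigma^{2k/(2k-1)}\}.$$
*If $m\le k$, it has $G\ge c\min\{\sqrt n\,\sigma^2,\ \sigma\}$.*

*Proof.* By (8), it suffices to find one $N$ for which $H_N-L_N$ has the required order. We first compare the two ratios in (7) at $\pi_\sigma$, and then bound their variation over $\mathcal C$.

We have $\varphi_N'(t)=N\Pr(\mathrm{Bin}(N-1,t)=\lfloor N\mu\rfloor)$, and $\lfloor N\mu\rfloor$ is a mode of $\mathrm{Bin}(N-1,\mu)$. By Chebyshev's inequality, this distribution puts mass at least $3/4$ on at most $3\sqrt N$ integers. Thus $\varphi_N'(\mu)\ge\sqrt N/4$. Lemma 8 gives $|\varphi_N''|\le CN$ on $I$. So there is a constant $c_1$ such that, if $N\sigma^2\le c_1$, then $\varphi_N'\ge\sqrt N/8$ between the lowest and the highest type.

Let $\pi'$ be $\pi_\sigma$ reweighted by $\theta(1-\theta)$, and let $\mu'$ be its mean. Its variance is $(1+o(1))\sigma^2$. If $N\sigma^2\le c_1$, the difference between the two ratios at $\pi_\sigma$ is
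$$\frac{\mathrm{Cov}_{\pi'}(\theta,\varphi_N(\theta))}{\mu'(1-\mu')}\ge c\sqrt N\sigma^2.\tag{9}$$

Now let $\psi$ be either $t^2(1-t)\varphi_N(t)$ or $t(1-t)^2\varphi_N(t)$, and let $T$ be its Taylor polynomial of degree $2k-1$ at $\mu$. Then
$$|\psi(t)-T(t)|\le CN^k(t-\mu)^{2k}\qquad\text{on }[0,1].$$
On $I$ this follows from Taylor's theorem and Lemma 8. Outside $I$ it follows from $|\psi|+|T|\le CN^k$ and $|t-\mu|\ge w/2$.

Since $2k\le r+1$, all priors in $\mathcal C$ agree on $E[T]$ and on $E[X^{2k}]\le C\sigma^{2k}$. They also agree on the denominators in (7), which are at least $c$. Together with (9), this gives
$$H_N-L_N\ge c\sqrt N\sigma^2-CN^k\sigma^{2k}.$$
Take $N=\min\{n-3,\ \lfloor c_2\sigma^{-4(k-1)/(2k-1)}\rfloor\}$, with $c_2$ small enough that the second term is at most half the first. For small $\sigma$ we have $N\ge1$ and $N\sigma^2\le c_1$. Since $n-3\ge n/4$, the first claim follows.

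If $m\le k$, let $\theta_1,\dots,\theta_m$ be the types of $\pi_\sigma$. The polynomial $\prod_a(t-\theta_a)^2$ has degree at most $r+1$, so its expectation is zero throughout $\mathcal C$. Every prior in $\mathcal C$ is thus supported on these types, and the moments determine their probabilities. Hence $\mathcal C=\{\pi_\sigma\}$. The second claim follows from (9) with $N=\min\{n-3,\lfloor c_1\sigma^{-2}\rfloor\}$. □

For the matching upper bound, we construct two priors that are equivalent to $\pi_\sigma$. They differ by moving some probability between two nearby types, and much less probability among distant types. Truthfulness under both forces the payments at the two nearby types to be almost equal.

**Lemma 10.** *Suppose $m>k$ and $\sigma$ is small. For every $n$, every truth serum of order $r$ has $G\le C\sigma^{2k/(2k-1)}$ at $\pi_\sigma$.*

*Proof.* Let $d=r+1$, so that $d\in\{2k,2k+1\}$. Take $f$ from Lemma 3, and put $F(z)=f(\mu+\sigma z)$ for $|z|\le w/(2\sigma)$. Then $|F|\le2/w$. Let
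$$M=1+\max|Z|,\qquad A=\max_{|z|\le M}|F(z)|.$$
Since $G\le\sigma E[ZF(Z)]\le\sigma A$, it suffices to show that $A\le C\sigma^{1/(2k-1)}$.

Let $\nu$ be any finitely supported probability measure on $\{|z|\le w/(2\sigma)\}$ whose first $d$ moments are those of $Z$. Its image under $z\mapsto\mu+\sigma z$ is $r$-equivalent to $\pi_\sigma$. Part 3 of Lemma 3 reads
$$\mu\int F\,d\nu+\sigma\int zF\,d\nu\ \ge\ 0\ \ge\ (1-\mu)\int F\,d\nu-\sigma\int zF\,d\nu,$$
and therefore
$$\Big|\int F\,d\nu\Big|\le\frac\sigma w\int|zF(z)|\,d\nu.\tag{10}$$

*Step 1: the moments can be perturbed.* Consider the convex cone of moment vectors, of orders $0,\dots,d$, of finitely supported nonnegative measures on $[-M,M]$. The moment vector of $Z$ is in its interior. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $d$ that is nonnegative on $[-M,M]$ and has expectation zero under $Z$. It would have $m$ double roots, which is impossible because $2m\ge2k+2>d$. So for some $c_0>0$, the cone contains every vector whose coordinates are within $c_0$ of the moments of $Z$.

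*Step 2: two measures with equal moments.* Fix $z_1,z_2\in[-M,M]$ and a scale $\rho$ with $M\le\rho\le w/(2\sigma)$. Let $t_0,\dots,t_d$ be equally spaced in $[-1,1]$, with Lagrange polynomials $\ell_0,\dots,\ell_d$. Put $e_a=\ell_a(z_1/\rho)-\ell_a(z_2/\rho)$. Then $|e_a|\le C/\rho$, and every polynomial $p$ of degree at most $d$ satisfies
$$p(z_1)-p(z_2)=\sum_ae_a\,p(\rho t_a).$$
Writing $[z]$ for a unit mass at $z$, it follows that
$$\gamma_1=[z_1]+\sum_{e_a<0}|e_a|\,[\rho t_a]\qquad\text{and}\qquad\gamma_2=[z_2]+\sum_{e_a>0}e_a\,[\rho t_a]$$
have equal moments of orders $0,\dots,d$. The moment of order $b$ is at most $C\max(1,\rho^{b-1})$ in absolute value.

If $d=2k+1$, add the same atom to both measures, at $\rho$ or at $-\rho$, so that their moment of order $d$ becomes zero. Because $d$ is odd, this is possible with mass at most $C/\rho$.

For either parity, $\gamma_1$ and $\gamma_2$ now consist of $[z_1]$ and $[z_2]$, respectively, plus further mass at most $C/\rho$ in $[-\rho,\rho]$. Their moments of orders $0,\dots,d$ agree and are at most $C_1\rho^{2k-1}$ in absolute value.

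*Step 3: two equivalent priors.* Put $\epsilon=c_0/(C_1\rho^{2k-1})$. By Step 1, there is a finitely supported nonnegative measure $\nu_0$ on $[-M,M]$ such that $\nu_1=\nu_0+\epsilon\gamma_1$ and $\nu_2=\nu_0+\epsilon\gamma_2$ both have the moments of $Z$ of orders $0,\dots,d$. In particular, both are probability measures. Under each, the integral of $|zF(z)|$ is at most $MA+C\epsilon$. Applying (10) to both and subtracting,
$$\epsilon\,\Big|\int F\,d\gamma_1-\int F\,d\gamma_2\Big|\le C\sigma(A+\epsilon).$$
Since $F$ is bounded by $2/w$, this implies
$$|F(z_1)-F(z_2)|\le C\big(\rho^{-1}+\sigma+\sigma\rho^{2k-1}A\big).$$

This holds for all $z_1,z_2\in[-M,M]$. Applying (10) to the law of $Z$ also gives $|E[F(Z)]|\le C\sigma A$. Hence
$$A\le C_2\big(\rho^{-1}+\sigma+\sigma\rho^{2k-1}A\big).$$
Choose $\rho$ so that $\sigma\rho^{2k-1}=\min\{1/(2C_2),\,w/2\}$. For small $\sigma$ it lies in the permitted range. The last term is then at most $A/2$, and $A\le C\sigma^{1/(2k-1)}$ follows. □

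Let $V_r(n,\sigma)$ be the supremum of $G$ at $\pi_\sigma$ over truth serums of order $r$ with $n$ agents. Let $V_*(n,\sigma)$ be the supremum over mechanisms of any order that need only be strictly truthful at $\pi_\sigma$. This is what a center that knows the prior can achieve.

**Theorem 11.** *Fix $\mu\in(0,1)$, a shape $Z$ with $m$ values, and $r\ge1$, and let $k=\lceil r/2\rceil$. For all sufficiently small $\sigma$ and all $n\ge\max(3,r+1)$,*
$$V_r(n,\sigma)=\begin{cases}\Theta\big(\min\{\sqrt n\,\sigma^2,\ \sigma^{2k/(2k-1)}\}\big)&\text{if }m>k,\\[2pt]\Theta\big(\min\{\sqrt n\,\sigma^2,\ \sigma\}\big)&\text{if }m\le k,\end{cases}$$
*and $V_*(n,\sigma)=\Theta(\min\{\sqrt n\,\sigma^2,\sigma\})$. The constants and the threshold on $\sigma$ depend only on $\mu$, $Z$ and $r$. For each $n$ and $r$, a single truth serum attains the order of $V_r$ for all $\mu$ and $Z$.*

*Proof.* Consider any mechanism. In the proof of Lemma 3, both $ta(t)$ and $(1-t)b(t)$ are expectations of $[0,1]$-valued functions of $n$ independent signals. So on $I$ we have $|f|\le C$ and, by Lemma 8, $|f'|\le C\sqrt n$. Therefore
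$$G\le E\big[X(f(\theta)-f(\mu))\big]\le C\min\{\sqrt n\,\sigma^2,\ \sigma\}.$$
Together with Lemma 10, this gives all the upper bounds.

For $r\ge3$, the lower bounds on $V_r$ are Lemma 9. For $r\le2$ we have $k=1<m$, and the claimed order is $\sigma^2$. It is attained by Lemma 6 with the bet from part 1 of Proposition 7, applied to the implied one-peer predictions.

For $V_*$ and $n\ge4$, use the panel bet with $\mathcal C=\{\pi_\sigma\}$ whenever the references disagree, and apply (9) as in the case $m\le k$. For $n=3$, use Proposition 2. □

## Other Properties & Discussion

**The cost of a poll.** Suppose that observing a signal costs each agent one unit. Effort and truthful reporting by all agents is an equilibrium only if $BG\ge n$. For our mechanisms, which give all agents the same incentive, this condition is also sufficient. Take $n$ of order $\sigma^{-2}$, the size at which sampling error is comparable to the differences between types. By Theorem 11, the required budget is of order $\sigma^{-4}$ with the usual reports and $\sigma^{-3}$ with a known prior. With predictions about three peers, it is of order $\sigma^{-10/3}$ if there are at least three types, and $\sigma^{-3}$ if there are two.

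**Second-order posteriors.** A prediction about two peers carries the same information as an agent's posterior together with her updated posteriors after seeing either signal of one peer. These are the quantities in the incentive analysis of RBTS. Theorem 11 shows that collecting them improves the optimal weak-signal incentive by at most a constant factor.

**Scope.** The upper bounds rely on a budget that holds in every outcome and on exact truthfulness for all admissible priors. We make no claim about budgets that hold only in expectation, about unbounded scores such as those of BTS, or about restricted classes of priors. Our comparison between RBTS and the ceiling deteriorates as $\mu$ approaches $0$ or $1$, so it leaves room for large populations to help when one signal is rare. Finally, we analyze only the truthful equilibrium.

## Conclusion

RBTS was designed for small populations, yet for a fixed signal frequency it is within a constant factor of the strongest truth serum that takes the same reports and budget, whatever the population. The limit comes from the prediction report, which reveals only two moments of the prior. For weak signals and priors with enough types, every two further peers in the prediction improve the attainable exponent, and the panel mechanism attains each of these improvements. The corresponding rates for more than two signals remain open.
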